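\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{microtype}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\codeg}{codeg}
\DeclareMathOperator{\cliqueergm}{CliqueERGM}

\title{Homogeneous ERGMs are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bannister, Devanny, and Eppstein proved that exponential random graph models (ERGMs) are intractable when every potential edge has its own weight. We show that hardness needs no feature that tells vertices apart. We study the homogeneous Markov graph model of Frank and Strauss, whose features are the number of triangles and the number of stars of each size. The star weights are the input. The triangle weight may be any fixed nonzero rational number, or as small as $n^{-1+\varepsilon}$ in absolute value. We prove that computing the partition function to polynomially many bits is \cc{\#P}-hard. When the model is conditioned on its number of edges, the partition function has no polynomial-time approximation within $\exp(n^\delta)$, for some $\delta>0$, unless $\cc{P}=\cc{NP}$, and there is no polynomial-time sampler within total variation distance $1-1/\poly(n)$ unless $\cc{RP}=\cc{NP}$. With weights written in binary, stars with at most $n^\eta$ leaves suffice for every $\eta>0$, whereas \cc{NP}-hardness of the partition function with $n^{o(1)}$ leaves would give subexponential circuits for satisfiability. The conditioning can be dropped if the model also counts pairs of disjoint edges, or uses shared partner counts with arbitrary weights.
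\end{abstract}

\section{Introduction}

An \emph{exponential random graph model} (ERGM) gives each graph on $n$ labeled vertices a probability proportional to the exponential of a weighted sum of its features. The model is \emph{homogeneous} if isomorphic graphs have the same features. The classical example is due to Frank and Strauss~\cite{FS}. They considered positive, isomorphism-invariant distributions in which any two disjoint potential edges are conditionally independent given the rest of the graph. They proved that these \emph{homogeneous Markov graphs} are exactly the ERGMs whose features count triangles and stars. The triangle weight expresses triadic closure, and the star weights express a preference for some degrees over others. These models are often used conditionally on the observed number of edges~\cite{SvD,FLW}.

Bannister, Devanny, and Eppstein~\cite{BDE} showed that the partition function of an ERGM is \cc{\#P}-hard to compute and \cc{NP}-hard to approximate, and that sampling is hard as well. Their reductions write an input graph directly into the model, with one weight per potential edge, and exclude triangles by a negative weight of magnitude $\Omega(n^4)$. Their dichotomy theorem likewise uses features attached to particular vertices. This leaves open whether the hardness belongs to the social effects being modeled or only to the table of edge weights.

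The lower bounds that we know of for homogeneous models are of other kinds. Bhamidi, Bresler, and Sly~\cite{BBS} proved that local Markov chains can need exponential time to mix. This does not exclude efficient sampling, which can be possible in the same regime from a good starting state~\cite{BNN}. Fang, Liu, and Wang~\cite{FLW} recently gave a positive result of this type for the two-star model with a fixed number of edges, in a range of parameters. Symmetric model counting for a fixed logical sentence can be complete for $\cc{\#P}_1$, the unary version of \cc{\#P}~\cite{BVGS}. Closest to our work, Devanny, Eppstein, and Tillman~\cite{DET,Til} showed that it is \cc{NP}-hard to realize a given joint degree matrix with a given number of triangles; see~\cite{GGHS} for related reconstruction problems. In these problems many counts are prescribed exactly. An ERGM only puts a price on each count, and cannot directly demand, say, one vertex of each of several degrees.

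In this paper we remove the heterogeneous weights. Fix the triangle weight to be any nonzero rational constant, or any efficiently computable rational function of $n$ with absolute value between $n^{-1+\varepsilon}$ and a polynomial. For homogeneous Markov graphs whose star weights are given as input, we show that:

\begin{itemize}
\item Computing the partition function to polynomially many bits is \cc{\#P}-hard, with or without conditioning on the number of edges.
\item Unless $\cc{P}=\cc{NP}$, the partition function for a given number of edges cannot be approximated in polynomial time within a factor of $\exp(n^\delta)$, for some constant $\delta>0$.
\item Unless $\cc{RP}=\cc{NP}$, the model conditioned on a given number of edges cannot be sampled in polynomial time within total variation distance $1-n^{-C}$, for any constant $C$.
\end{itemize}

In particular, the triangle weight may be positive, as the theory of triadic closure suggests. It may also be within a factor $n^\varepsilon$ of the scale $1/n$ used in the limit theory of dense ERGMs~\cite{BBS,CD}. The number of features cannot be reduced much further than we reduce it: $n^\eta$ star counts with weights in binary suffice for every $\eta>0$, while with $n^{o(1)}$ star counts the partition function has subexponential circuits. We also give two homogeneous families for which approximation and sampling are hard without conditioning. One adds a single subgraph count to the Markov model. The other uses degree and shared partner counts, and attains the $2^{\poly(n)}$ inapproximability of~\cite{BDE}. We do not settle approximation or sampling for the unconditioned Markov model itself.

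Our reduction is from the clique problem. A vertex of the input graph is represented by a large complete subgraph of a special size. An edge is represented by \emph{hubs}, vertices that lie in two of these subgraphs. The sizes form a Sidon set~\cite{ET}, a standard way to encode pairs by sums, so the degree of a hub reveals which pair it joins. There are two difficulties. Triangle and degree weights must force this structure, which we prove by a stability argument; its first step resembles the pivoting method for correlation clustering~\cite{ACN}. We must also make the hubs test \emph{every} pair of subgraphs. For this we arrange that all placements of the hubs have exactly the same number of triangles, and let entropy spread them out.

\section{Preliminaries}

\paragraph{Homogeneous Markov graphs.}
For a graph $G$ on $[n]=\{1,\dots,n\}$, let $d_v$ be the degree of $v$, let $T(G)$ count triangles, and let $S_j(G)=\sum_v\binom{d_v}{j}$ count stars with $j$ leaves and a designated center. The \emph{density} of $G$ in a homogeneous Markov graph model is $\exp(\tau T(G)+\sum_{j=1}^{n-1}\theta_jS_j(G))$. Every function $f$ on $\{0,\dots,n-1\}$ has a unique expansion $f(d)=f(0)+\sum_{j\ge1}\theta_j\binom dj$, computable in polynomial time. So, up to a known factor, we may write the density as
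\[
\exp\Bigl(\tau T(G)+\sum_v f(d_v)\Bigr).
\]
We call the values of $f$ the \emph{degree weights}. The partition function $Z$ is the sum of all densities, and $Z_m$ is the sum over graphs with $m$ edges. Dividing the densities of these graphs by $Z_m$ gives the \emph{conditioned model}. Logarithms are natural. Approximating a partition function within a factor $F$ means estimating its logarithm within $\log F$.

\paragraph{Triangle weights.}
Throughout, fix $0<\varepsilon\le1$ and a rational function $\tau=\tau(n)$, by which we mean a rational-valued function computable in time $\poly(n)$, such that
\[
n^{-1+\varepsilon}\le|\tau(n)|\le n^{O(1)}\qquad\text{for all large }n.
\]
The sign does not matter. Goodman's identity~\cite{Goo} states that
\[
T(G)+T(\overline G)=\binom n3-\frac12\sum_v d_v(n-1-d_v).
\]
Hence the model with triangle weight $-\tau$ and degree weights $f(n-1-d)-\frac\tau2 d(n-1-d)$ gives $\overline G$ the density that the original model gives $G$, multiplied by $\exp(-\tau\binom n3)$. In our constructions we may therefore assume $\tau>0$.

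\paragraph{Computational problems.}
Since densities are real numbers, we define exact computation by a precision parameter.

\begin{problem} \prob{MARKOV-PARTITION}

\textsc{Input:} integers $n$ and $p$ in unary, and rational degree weights $f$

\textsc{Output:} a rational number within $2^{-p}$ of $\log Z$
\end{problem}

\begin{problem} \prob{CONDITIONED-PARTITION}

\textsc{Input:} the same data, and an integer $0\le m\le\binom n2$

\textsc{Output:} a rational number within $2^{-p}$ of $\log Z_m$
\end{problem}

\begin{problem} \prob{\#CLIQUE}

\textsc{Input:} a graph $\Gamma$ on $[q]$ and an integer $3\le k\le q$

\textsc{Output:} the number of $k$-vertex cliques in $\Gamma$
\end{problem}

Deciding whether the last number is positive is \cc{NP}-complete. Computing it is \cc{\#P}-hard, because counting independent sets is \cc{\#P}-complete~\cite{PB}. All of our reductions are polynomial-time Turing reductions. By adding isolated vertices we assume that $q$ is sufficiently large in terms of all fixed constants.

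\section{Encoding}\label{sec:encoding}

Fix an instance $(\Gamma,k)$ of \prob{\#CLIQUE}. For $i\in[q]$ let $\sigma_i=2qi^2+i$. The sum $\sigma_i+\sigma_j$ determines $i+j$ by its residue modulo $2q$. It then determines $i^2+j^2$, and hence the multiset $\{i,j\}$. Put
\[
K=\binom k2,\qquad h=Kq^3,\qquad \Delta=(k-1)q^3,\qquad x_i=2h\sigma_i,
\]
so that $k\Delta=2h$. We also use three much larger numbers,
\[
L=q^B,\qquad a=q^A,\qquad \kappa=a/L,
\]
where $B$ and $A\ge4B/\varepsilon$ are integer constants.

We write $O^*(X)$ for a quantity of absolute value at most $q^CX$, where $C$ is an absolute constant that does not depend on $A$ or $B$. For example, $k$, $h$, $x_i$, and $\log a$ are $O^*(1)$. We use only finitely many such estimates, and choose $B$ so large that each $O^*(1)$ quantity that occurs is at most $L/100$. Finally, let $c_i=a+x_i$. This is the size of the complete subgraph that represents vertex $i$ of $\Gamma$.

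\begin{definition}
A \emph{pattern} is a sequence of $h$ two-element subsets of $[k]$ in which each element of $[k]$ occurs $\Delta$ times. For $t=(t_1,\dots,t_k)\in[q]^k$, an \emph{ideal graph of type $t$} is constructed as follows. Take disjoint cliques $V_1,\dots,V_k,H$ with $|V_u|=c_{t_u}-\Delta$ and $|H|=h$. Assign the pairs of a pattern, in order, to the vertices of $H$, and join a vertex with pair $\{u,w\}$ to all of $V_u\cup V_w$.
\end{definition}

Patterns exist, since we may use each pair $q^3$ times. Whatever its pattern, an ideal graph of type $t$ has
\[
n(t)=\sum_u c_{t_u}-h\quad\text{vertices},\qquad
m(t)=\sum_u\binom{c_{t_u}}2+\binom h2-k\binom\Delta2\quad\text{edges},
\]
and $\sum_u\binom{c_{t_u}}3+\binom h3-k\binom\Delta3$ triangles. Its degrees are among the \emph{ordinary degrees} $c_i-1$ and the \emph{hub degrees}
\[
d_{ij}=c_i+c_j+h-2\Delta-1\qquad(i,j\in[q]).
\]
These are $a+O^*(1)$ and $2a+O^*(1)$ respectively. The value $d_{ij}$ determines the multiset $\{i,j\}$, and distinct hub degrees differ by at least $2h$.

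Call $(n,m)$ \emph{feasible} if it equals $(n(t),m(t))$ for some $t$. This pair is determined by the polynomially bounded integers $\sum_u x_{t_u}$ and $\sum_u x_{t_u}^2$, so dynamic programming lists all feasible pairs in polynomial time. Fix one of them. From now on we consider only graphs on $[n]$ with $m$ edges, unless stated otherwise. Such a graph is \emph{admissible} if each vertex has an ordinary degree or a hub degree. We call the vertex \emph{ordinary} or a \emph{hub} accordingly.

We next charge each degree a price, chosen so that all ideal graphs tie.

\begin{definition}
Let $\mu=a^3/3-\kappa a^2/2$ and $\phi(c)=\bigl(\binom c3+\mu\bigr)/c$, and define
\[
g(c_i-1)=\phi(c_i),\qquad g(d_{ij})=\phi(c_i)+\phi(c_j)-2\mu/a.
\]
The \emph{score} of an admissible graph is $\Psi(G)=T(G)-\sum_vg(d_v)$. Its \emph{deficit} is $D(G)=\Psi_0-\Psi(G)$, where
\[
\Psi_0=\binom h3-k\binom\Delta3-k\mu+2h\mu/a.
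\]
\end{definition}

Since $0<\mu<a^3$ and $1/c=2/a-c/a^2+(c-a)^2/(a^2c)$, we have
\begin{equation}\label{eq:phi}
\phi(c_i)=\frac13\binom{c_i-1}2+\frac{2\mu}a-\frac{\mu c_i}{a^2}+O^*(1)
=\phi(a)+\frac\kappa2x_i+O^*(1).
\end{equation}
The second equality uses $a/3-\mu/a^2=\kappa/2$. Consequently, if $d$ and $d'$ are both ordinary degrees or both hub degrees, then
\begin{equation}\label{eq:slope}
g(d)-g(d')=\frac\kappa2(d-d')+O^*(1).
\end{equation}
This is the reason for our choice of $\mu$. A unit of degree costs much less than the roughly $a$ triangles on an edge inside a large clique, and much more than all the triangles among the hubs.

Let $p_v$ be the number of nonadjacent pairs of neighbors of $v$. Then $P(G)=\sum_vp_v=S_2(G)-3T(G)$ counts the induced three-vertex paths in $G$.

\begin{lemma}\label{lem:deficit}
Ideal graphs have deficit zero. If an admissible graph $G$ has $h'$ hubs, then $h'=O^*(1)$ and
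\[
D(G)=\frac{P(G)-a^2h'}3+O^*(a).
\]
\end{lemma}
\begin{proof}
In an ideal graph of type $t$, the term $\phi(c_{t_u})$ is charged to the vertices of $V_u$ and to $\Delta$ hubs. Thus
\begin{equation}\label{eq:charge}
\sum_vg(d_v)=\sum_uc_{t_u}\phi(c_{t_u})-\frac{2h\mu}a=\sum_u\binom{c_{t_u}}3+k\mu-\frac{2h\mu}a,
\end{equation}
and the score is $\Psi_0$.

Feasibility gives $n=ka+O^*(1)$ and $2m=ka^2+O^*(a)$. Summing the degrees of an admissible graph gives $2m=a(n+h')+O^*(a)$. Hence $h'=O^*(1)$.

Define $g_0(d)=\frac13\binom d2+2\mu/a-\mu(d+1)/a^2$. For an ordinary degree, \eqref{eq:phi} gives $g(d)=g_0(d)+O^*(1)$. For a hub degree, $g(d)=a^2/3+O^*(a)$ and $g_0(d)=2a^2/3+O^*(a)$. Summing over the vertices,
\[
\Psi(G)=-\frac{P(G)-a^2h'}3-\frac{2\mu n}a+\frac{\mu(2m+n)}{a^2}+O^*(a).
\]
Subtract this from the same equation for an ideal graph with parameters $(n,m)$. That graph has score $\Psi_0$ and $a^2h+O^*(a)$ induced three-vertex paths, so the claim follows.
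\end{proof}

\section{Stability}

In this section we show that the ideal graphs are exactly the admissible graphs of maximum score, and that graphs of nearly maximum score have short descriptions.

\begin{definition}
A \emph{labeling} of an admissible graph gives each ordinary vertex one label from $[k]$ and each hub two distinct labels. A pair of vertices is \emph{wrong} if they are adjacent and share no label, or are nonadjacent and share a label.
\end{definition}

\begin{lemma}\label{lem:stability}
Let $r\ge1$, and let $G$ be admissible with $D(G)\le ra$. Then $G$ has a labeling with $O^*(r)$ wrong pairs. When $r=1$, it can be chosen so that each label is used by at least $a/2$ ordinary vertices.
\end{lemma}
\begin{proof}
If $r\ge a^2/q^{C}$ for an absolute constant $C$, then $n^2=O^*(r)$ and any labeling works. Taking $C$ large, we may therefore assume that each $O^*(r/a)$ quantity arising in the construction of the sets $V_u$ below is at most $a/100$.

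A hub $v$ has $2a+O^*(1)$ neighbors, all but $O^*(1)$ of which are ordinary. Their degrees sum to $2a^2+O^*(a)$, so they span at most $a^2+O^*(a)$ edges. Thus $p_v\ge a^2-O^*(a)$. Together with Lemma~\ref{lem:deficit}, this gives
\begin{equation}\label{eq:paths}
\sum_{v\text{ ordinary}}p_v=O^*(ra),\qquad p_v\le a^2+O^*(ra)\quad\text{for every hub }v.
\end{equation}

We first label the ordinary vertices, working in the subgraph $G_0$ that they induce. It has $ka+O^*(1)$ vertices, all of degree $a+O^*(1)$, and $O^*(ra)$ induced three-vertex paths. Let $N_v$ be the closed neighborhood of $v$ in $G_0$. The number of these paths that contain $v$ equals the number of nonadjacent pairs inside $N_v$ plus the number of edges leaving $N_v$. By averaging, there is a positive $b=O^*(r)$ such that this number is at most $b$ for all but at most $a/4$ vertices. Call the vertices that meet this bound \emph{good}.

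Choose good vertices $v_1,\dots,v_k$ in turn, so that $v_u$ lies outside $Y_u=\bigcup_{w<u}N_{v_w}$ and has at most $4kb/a$ neighbors in $Y_u$. This is possible. At least $a-O^*(1)$ vertices lie outside $Y_u$, and at most $a/4$ of them are not good. At most $kb$ edges leave $Y_u$, so at most $a/4$ of them have too many neighbors in $Y_u$.

The sets $V_u=N_{v_u}\setminus Y_u$ are disjoint and have size $a+O^*(1+r/a)$. They therefore leave at most $a/4$ vertices uncovered. Each uncovered vertex then has at least $a/2$ neighbors in $\bigcup_uN_{v_u}$, so there are in fact at most $2kb/a$ uncovered vertices. Add them to $V_1$, and give label $u$ to the vertices of $V_u$. Each $V_u$ differs from $N_{v_u}$ in $O^*(r/a)$ vertices. The number of wrong pairs of ordinary vertices is thus at most $kb+n\cdot O^*(r/a)=O^*(r)$.

It remains to label the hubs. They belong to only $O^*(a)$ pairs, so any labels work if $r\ge a/q^{C'}$ for an absolute constant $C'$. We may therefore assume that each remaining $O^*(r)$ quantity is at most $a/100$, and that $|V_u|=a+O^*(1)$. Suppose a hub $v$ has $y_u$ neighbors in $V_u$. Then $\sum_uy_u=2a+O^*(1)$, and
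\[
p_v\ge\sum_{u<w}y_uy_w-O^*(r)=a^2+\frac12\sum_uy_u(|V_u|-y_u)-O^*(a).
\]
By \eqref{eq:paths}, each $y_u$ is within $O^*(r)$ of either $0$ or $|V_u|$. The second case holds for exactly two indices, which we take as the labels of $v$. This creates $O^*(r)$ wrong pairs between hubs and ordinary vertices, and there are only $O^*(1)$ pairs of hubs.

For $r=1$ neither of the two trivial cases occurs, so $|V_u|\ge a/2$ for every $u$.
\end{proof}

\begin{lemma}\label{lem:gap}
Every admissible graph that is not ideal has deficit at least $\kappa/4$.
\end{lemma}
\begin{proof}
Let $G$ be admissible with $D(G)<\kappa/4$. Label it by Lemma~\ref{lem:stability} with $r=1$, and let $Q_u$ be the set of all vertices with label $u$. Call a vertex \emph{exceptional} if it is a hub or belongs to a wrong pair. There are $O^*(1)$ exceptional vertices. So each $Q_u$ contains an unexceptional vertex, whose degree shows that $|Q_u|=c_{t_u}$ for some $t_u\in[q]$.

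First we determine the number $h'$ of hubs. Counting vertices and edges gives
\[
n=ka+\sum_ux_{t_u}-h',\qquad m=k\binom a2+a\sum_ux_{t_u}+O^*(1).
\]
A type $t'$ witnessing the feasibility of $(n,m)$ satisfies the same equations with $h$ in place of $h'$. By the second equation, the integers $\sum_ux_{t_u}$ and $\sum_ux_{t'_u}$ differ by less than one, so they are equal. The first equation then gives $h'=h$.

Define the \emph{nominal degree} $d_v^*$ to be $c_{t_u}-1$ for an ordinary vertex with label $u$, and $d_{t_ut_w}$ for a hub with labels $u,w$. Then $\sum_vg(d_v^*)$ equals the right side of \eqref{eq:charge}, since $\phi(c_{t_u})$ is charged once to each vertex of $Q_u$. The difference $d_v-d_v^*$ is $O^*(1)$ for every vertex and zero for unexceptional vertices.

Let $M=O^*(1)$ be the number of nonadjacent pairs inside $Q_u$, summed over $u$. A triangle with an unexceptional vertex lies in exactly one $Q_u$, and there are $O^*(1)$ other triangles. Each nonadjacent pair in $Q_u$ lies in $a+O^*(1)$ triples of $Q_u$, and only $O^*(1)$ triples contain two such pairs. Hence $T(G)=\sum_u\binom{c_{t_u}}3-aM+O^*(1)$. Using \eqref{eq:slope}, we obtain
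\begin{equation}\label{eq:fine}
D(G)=aM+\frac\kappa2\sum_v(d_v-d_v^*)+O^*(1).
\end{equation}
If $M\ge1$, this is at least $a-O^*(\kappa)\ge a/2$, a contradiction. So each $Q_u$ is a clique.

It follows that $d_v\ge d_v^*$ for ordinary vertices. A hub with labels $u,w$ has
\[
d_v\ge|Q_u\cup Q_w|-1\ge c_{t_u}+c_{t_w}-h-1>d_v^*-2h.
\]
Distinct hub degrees differ by at least $2h$, so $d_v\ge d_v^*$ for hubs too. If any of these inequalities were strict, \eqref{eq:fine} would give $D(G)\ge\kappa/2-O^*(1)\ge\kappa/4$. Thus every vertex has its nominal degree. In particular, an ordinary vertex has no neighbor outside its clique.

Finally, let $h_u$ be the number of hubs in $Q_u$. A hub with labels $u,w$ satisfies
\begin{equation}\label{eq:load}
(c_{t_u}-\Delta)+(c_{t_w}-\Delta)+h-1=d_v\le(c_{t_u}-h_u)+(c_{t_w}-h_w)+h-1,
\end{equation}
so $h_u+h_w\le2\Delta$. Summing over the hubs gives $\sum_uh_u^2\le2\Delta h=k\Delta^2$. Since $\sum_uh_u=2h=k\Delta$, this means that $\sum_u(h_u-\Delta)^2\le0$. So every $h_u$ equals $\Delta$, and the labels of the hubs form a pattern. Equality holds in \eqref{eq:load}, so the hubs are pairwise adjacent. Therefore $G$ is ideal.
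\end{proof}

\section{Inapproximability}

So far the edges of $\Gamma$ have played no role. We now forbid the hub degrees that do not represent edges. We also add a small correction to the other hub weights, to cancel the dependence on $t$ of the number of ways to partition the vertex set.

\begin{definition}
Let $\ell_i=\log\bigl((c_i-\Delta)!/a!\bigr)$. For a feasible pair $(n,m)$, the model $\cliqueergm(\Gamma,k,n,m)$ has triangle weight $\tau$ and degree weights
\begin{align*}
f(c_i-1)&=-\tau g(c_i-1)&&\text{for }i\in[q],\\
f(d_{ij})&=-\tau g(d_{ij})+(\ell_i+\ell_j)/\Delta&&\text{for each edge }ij\text{ of }\Gamma.
\end{align*}
Each term $(\ell_i+\ell_j)/\Delta$ is rounded to a rational number with error at most $e^{-3q}$. Every other degree is \emph{forbidden} and has weight $-n^{C_0}$, for a sufficiently large constant $C_0$.
\end{definition}

The model can be constructed in polynomial time, and its degree weights have polynomial magnitude. Let $\cl(n,m)$ be the number of $k$-cliques of $\Gamma$ whose vertices, listed as a type $t$, satisfy $(n(t),m(t))=(n,m)$. Let $W$ be the number of patterns, and put
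\[
U=\frac{n!\,W}{h!\,(a!)^k}\,e^{\tau\Psi_0}.
\]
Then $|\log U|\le\poly(n)$, and we can compute polynomially many bits of $\log U$ in polynomial time. Indeed, $W$ is the coefficient of $\prod_uz_u^\Delta$ in $2^{-h}\bigl((\sum_uz_u)^2-\sum_uz_u^2\bigr)^h$, so
\[
W=2^{-h}\sum_{j=0}^h(-1)^j\binom hj\,j!\,(2h-2j)!\;[z^j]\Bigl(\sum_{0\le i\le\Delta/2}\frac{z^i}{i!\,(\Delta-2i)!}\Bigr)^k.
\]

\begin{lemma}\label{lem:count}
In $\cliqueergm(\Gamma,k,n,m)$ we have $|Z_m/U-\cl(n,m)|\le e^{-q}$. If $\cl(n,m)\ge1$, then with probability at least $1-e^{-q}$ a graph drawn from the conditioned model is ideal and its type lists a $k$-clique of $\Gamma$. Both statements remain true if the weights of forbidden degrees are decreased.
\end{lemma}
\begin{proof}
We first use the unrounded weights, and give density zero to graphs with a forbidden degree.

An ideal graph is specified by a type $t$, an ordered partition $(V_1,\dots,V_k,H)$ of $[n]$, and a pattern. Each ideal graph has exactly $k!$ specifications, because $H$ is its set of hubs and the $V_u$ are the components of the remaining graph. For a given $t$ there are $n!/\bigl(h!\prod_u(c_{t_u}-\Delta)!\bigr)$ partitions. If $t_ut_w$ is an edge of $\Gamma$ for every pair $\{u,w\}$ in the pattern, the density is
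\[
\exp\Bigl(\tau\Psi_0+\sum_u\ell_{t_u}\Bigr)=e^{\tau\Psi_0}\prod_u\frac{(c_{t_u}-\Delta)!}{a!},
\]
and otherwise it is zero. Let $W_t$ count the patterns of the first kind. The ideal graphs have total density
\[
\frac U{k!}\sum_{t:\,(n(t),m(t))=(n,m)}\frac{W_t}W.
\]

If $t$ lists a $k$-clique then $W_t=W$, so these types contribute exactly $U\cl(n,m)$. For any other type some pair is unavailable, and $W_t\le(K-1)^h$. On the other hand, the patterns that use all pairs equally often are counted by a largest multinomial coefficient, so $W\ge K^h/(h+1)^K$. The other types therefore contribute at most
\[
Uq^k(h+1)^Ke^{-h/K}=U\exp\bigl(O(q^2\log q)-q^3\bigr)\le Ue^{-2q}.
\]

Next consider admissible graphs that are not ideal. By Lemma~\ref{lem:gap}, each satisfies $j\kappa/4\le D(G)<(j+1)\kappa/4$ for some integer $j\ge1$. Since $\ell_i=O^*(1)$ and there are $O^*(1)$ hubs, its density is at most $\exp(\tau\Psi_0-j\tau\kappa/4+O^*(1))$. By Lemma~\ref{lem:stability} with $r=j$, it is determined by a set of $O^*(1)$ hubs, a labeling, and $O^*(j)$ wrong pairs. As $\log n=O^*(1)$, there are at most $k^n\exp(O^*(j))$ such descriptions. Also, from $n=ka+O^*(1)$ and $(ka)!/(a!)^k\ge k^{ka}/(ka+1)^k$ we get $U\ge k^n\exp(\tau\Psi_0-O^*(1))$. The total density of these graphs is thus at most
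\[
U\sum_{j\ge1}\exp\bigl(O^*(j)-j\tau\kappa/4\bigr).
\]
Because $a\le n\le2ka$ and $a^\varepsilon\ge L^4$, we have $\tau\kappa\ge a^\varepsilon/(2kL)\ge L^2$. So this total is at most $Ue^{-2q}$.

We now pass to the actual weights. The triangle weight and the weights of unforbidden degrees are bounded by a polynomial that does not depend on $C_0$, as is $|\log U|$. For large $C_0$, the at most $2^{n^2}$ graphs with a forbidden degree therefore contribute at most $Ue^{-2q}$. Rounding changes every other density by a factor $\exp(O^*(e^{-3q}))$, which lies within $e^{-2q}$ of $1$. Thus the ideal graphs whose types list cliques have total density $U\cl(n,m)(1\pm e^{-2q})$, and all other graphs have total density at most $4Ue^{-2q}$. Since $\cl(n,m)\le2^q$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:inapprox}
There is a constant $\delta>0$, depending on $\varepsilon$, such that unless $\cc{P}=\cc{NP}$ no polynomial-time algorithm approximates $Z_m$ within a factor of $\exp(n^\delta)$. This holds for triangle weight $\tau(n)$ and degree weights of polynomial magnitude.
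\end{theorem}
\begin{proof}
Take $\delta=1/(A+3)$. Since $n\le q^{A+2}$, we have $n^\delta\le q/4$. By Lemma~\ref{lem:count}, $Z_m\ge U/2$ if $\cl(n,m)\ge1$, and $Z_m\le Ue^{-q}$ otherwise. An approximation within a factor $e^{q/4}$ distinguishes these cases. Applying it to every feasible pair decides whether $\Gamma$ has a $k$-clique.
\end{proof}

\section{Hardness}

Every clique contributes the same amount in Lemma~\ref{lem:count}, so the construction counts cliques as well as detecting them. For this purpose the conditioning can be removed by interpolation.

\begin{theorem}\label{thm:sharp}
\prob{MARKOV-PARTITION} and \prob{CONDITIONED-PARTITION} are \cc{\#P}-hard, for triangle weight $\tau(n)$ and degree weights of polynomial magnitude.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count}, an estimate of $Z_m$ with additive error at most $U/4$ determines the integer $\cl(n,m)$. Summing over the feasible pairs solves \prob{\#CLIQUE}. Since $Z_m\le(2^q+1)U$, a call to \prob{CONDITIONED-PARTITION} with $p=O(q)$ supplies the estimate.

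For \prob{MARKOV-PARTITION}, adding $\frac d2\log z$ to each weight $f(d)$ changes the unconditioned partition function to $\sum_{j}Z_jz^j$. The values of this polynomial at $z=1,\dots,\binom n2+1$ determine its coefficient $Z_m$ by Lagrange interpolation. These values, the coefficients of the interpolation formula, and $1/U$ are all at most $\exp(\poly(n))$ in absolute value. So polynomially many bits of precision, both in the modified weights and in the answers, give $Z_m$ within $U/4$.
\end{proof}

\begin{theorem}\label{thm:sampling}
Fix any constant $C>0$. Unless $\cc{RP}=\cc{NP}$, no randomized polynomial-time algorithm samples the conditioned model within total variation distance $1-n^{-C}$. This holds for triangle weight $\tau(n)$ and degree weights of polynomial magnitude.
\end{theorem}
\begin{proof}
For each feasible pair, run such an algorithm $\lceil4n^C\rceil$ times on $\cliqueergm(\Gamma,k,n,m)$. From each output form the set of indices $i$ for which some vertex has degree $c_i-1$. Accept if one of these sets is a $k$-clique of $\Gamma$. We never accept when there is no $k$-clique. If there is one, then for its pair $(n,m)$ Lemma~\ref{lem:count} shows that each run succeeds with probability at least $n^{-C}-e^{-q}\ge n^{-C}/2$. We then accept with probability at least $1-e^{-2}$. This puts the clique problem in \cc{RP}.
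\end{proof}

\section{Features}

A homogeneous model must store its instance in the weights of its features. We first determine, up to the exponent, how many star counts are needed for this. We then show two ways to replace the conditioning by homogeneous features.

\begin{theorem}\label{thm:stars}
Restrict the features to $T,S_1,\dots,S_{R(n)}$, with rational star weights written in binary and no bound on their magnitude.
\begin{enumerate}
\item If $R(n)=\lceil n^\eta\rceil$ for a constant $\eta>0$, the hardness conclusions of Theorems~\ref{thm:inapprox}, \ref{thm:sharp}, and~\ref{thm:sampling} hold, with $\delta$ also depending on $\eta$.
\item If $R(n)=n^{o(1)}$, then neither \prob{MARKOV-PARTITION} nor \prob{CONDITIONED-PARTITION} is \cc{NP}-hard, unless satisfiability for formulas of length $s$ has circuits of size $2^{s^{o(1)}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, increase $A$ so that $2q^2\le a^\eta$. Let $F$ be the set of degrees that are not forbidden, so that $|F|\le q^2$. Let $f_1$ be the polynomial of degree less than $|F|$ that agrees with $f$ on $F$. Replace $f$ by
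\[
\widetilde f(d)=f_1(d)-\Lambda\prod_{d'\in F}(d-d')^2,\qquad\text{where }\Lambda=n^{C_0}+\max_{0\le d<n}|f_1(d)|.
\]
This agrees with $f$ on $F$ and is at most $f$ on forbidden degrees, so Lemma~\ref{lem:count} still applies. Its coefficients have polynomially many bits and its degree is at most $2q^2\le n^\eta$. Up to a known additive constant, $\sum_v\widetilde f(d_v)$ is therefore a combination of $S_1,\dots,S_{R(n)}$. Complementation and the linear terms used in Theorem~\ref{thm:sharp} preserve the degree bound. Since $\widetilde f\le f$, the upper bounds used for interpolation are preserved as well.

For the second part, the vector $(T,S_1,\dots,S_R)$ takes at most $n^{O(R^2)}$ values. Consider the table giving the number of graphs on $[n]$ with each value. It depends only on $n$, and $S_1$ records the number of edges. Given the table, both problems can be solved in time polynomial in its size and the input length: compute the exponent for each relevant vector that occurs, subtract the largest, and sum the exponentials with their multiplicities. A polynomial-time reduction on formulas of length $s$ only makes queries with $n\le\poly(s)$. All the tables it needs have total size $2^{s^{o(1)}}$, and can be built into a circuit.
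\end{proof}

\begin{theorem}\label{thm:matching}
Add to the homogeneous Markov model one feature $X(G)$, the number of pairs of disjoint edges, whose weight is an input of polynomial magnitude. Then the conclusions of Theorems~\ref{thm:inapprox} and~\ref{thm:sampling} hold for the unconditioned partition function and distribution.
\end{theorem}
\begin{proof}
A graph with $j$ edges has $S_1=2j$ and $X+S_2=\binom j2$, so
\[
(j-m)^2=2X+2S_2+(\tfrac12-m)S_1+m^2.
\]
Starting from the conditioned instance, for either sign of $\tau$, we can thus multiply each density by $\exp(-\Lambda(j-m)^2)$, up to a known common factor. For a sufficiently large polynomial $\Lambda$, the graphs with $j\ne m$ have total density at most $Ue^{-q}$. Lemma~\ref{lem:count} then holds for the unconditioned model with $3e^{-q}$ in place of $e^{-q}$, which suffices for both proofs.
\end{proof}

For the second family, let $\codeg(v,v')$ be the number of common neighbors of $v$ and $v'$. The $j$th \emph{edgewise shared partner count} is the number of edges of codegree $j$. An ERGM with these features and degree weights has density
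\[
\exp\Bigl(\sum_vf(d_v)+\sum_{vv'\in E(G)}\omega(\codeg(v,v'))\Bigr).
\]
Markov graphs are the case of linear $\omega$, and the geometrically weighted models of Hunter and Handcock~\cite{HH} form another subfamily. If $\omega$ is arbitrary, an edge can test a pair of sizes directly and no hubs are needed.

\begin{theorem}\label{thm:partners}
Fix a polynomial $\pi$ with nonnegative integer coefficients and a constant $C>0$. Consider unconditioned ERGMs with degree and shared partner weights that are arbitrary integers of polynomial magnitude. Unless $\cc{P}=\cc{NP}$, their partition functions cannot be approximated in polynomial time within a factor of $2^{\pi(n)}$. Unless $\cc{RP}=\cc{NP}$, they cannot be sampled in polynomial time within total variation distance $1-n^{-C}$.
\end{theorem}
\begin{proof}
Given $(\Gamma,k)$, let $b=k\sigma_q+1$ and $b_i=b+\sigma_i$. For each integer $0\le s<b$ we construct a model on $n=kb+s$ vertices. The number of vertex triples that induce exactly one edge is
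\[
I(G)=\sum_{vv'\in E(G)}\bigl(n+\codeg(v,v')\bigr)-\sum_vd_v^2.
\]
It vanishes exactly when $G$ is complete multipartite. Let $J(G)$ be the sum of $I(G)$, the number of vertices whose degree is not of the form $n-b_i$, and the number of edges whose codegree is not of the form $n-b_i-b_j$ for an edge $ij$ of $\Gamma$. The density $\exp(-\Lambda J(G))$, with $\Lambda=n^2+2\pi(n)+n$, has the required form.

If $J(G)=0$, then $G$ is complete multipartite with part sizes among the $b_i$. There are exactly $k$ parts, since $(k-1)(b+\sigma_q)<n<(k+1)b$. An edge between parts of sizes $b_i$ and $b_j$ has codegree $n-b_i-b_j$, which determines $\{i,j\}$. So the indices of the parts form a $k$-clique of $\Gamma$ with $\sum_i\sigma_i=s$. Conversely, each such clique gives a graph with $J(G)=0$ and density $1$.

The graphs with $J(G)>0$ have total density at most $2^{n^2}e^{-\Lambda}\le2^{-2\pi(n)}e^{-n}$. An approximation within $2^{\pi(n)}$ therefore decides whether a clique with sum $s$ exists. When one exists, the degrees of a graph drawn from the model reveal a $k$-clique with probability at least $1-e^{-n}$. Trying every $s$, and arguing as in Theorem~\ref{thm:sampling}, proves both claims.
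\end{proof}

\section{Conclusion}

The intractability of ERGMs does not depend on weights attached to particular vertices or edges, or on a strong aversion to triangles. Input degree weights and a small preference for triadic closure already make the partition function \cc{\#P}-hard, and they make sampling hard once the number of edges is fixed. These are worst-case results: the degree weights in our instances are highly irregular, and we make no claim about the few-parameter families usually fitted to data. It remains open whether the unconditioned homogeneous Markov model is hard to sample or approximate, and how far the factor $\exp(n^\delta)$ for the conditioned model can be increased.

{\raggedright
}

\end{document}
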